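# Local additive estimation along unknown moving axes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A twice continuously differentiable function is additive to second order near every point, provided that the eigenvectors of its Hessian are used as axes. This paper determines the statistical value of such local additivity. We consider regression functions of $p$ variables with bounded second derivatives. Their Hessian is assumed to be diagonalized, on a neighbourhood of the design region, by an unknown frame of Hölder smoothness $\gamma>0$. No smoothness is required of the eigenvalues. For fixed $p\ge3$, bounded design densities and sub-Gaussian errors, the minimax mean integrated squared error is of order
$$n^{-4/5}+n^{-(2\gamma+4)/(2\gamma+4+p)},$$
and it is attained without knowledge of $\gamma$. Thus the univariate rate holds exactly when $\gamma\ge2p-2$. For $p=2$ the upper bound has an extra logarithm in the second term. A local version of the estimator, which uses $\gamma$, can be computed in polynomial time. It attains the minimax rate when $\gamma<p-2$, and its exponent tends to $4/5$ as $\gamma\to\infty$.

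*AMS subject classifications:* 62G08, 62C20.

*Keywords:* Multiple nonparametric regression; Local additivity; Moving frame; Minimax rate; Structural adaptation.

## 1. Introduction

Suppose that $n$ independent observations are drawn from the model
$$Y=r(X)+\varepsilon,\tag{1.1}$$
with covariate $X=(X^{(1)},\ldots,X^{(p)})^\top$ and $E(\varepsilon|X)=0$. If $r$ is only known to have bounded second derivatives, the best mean integrated squared error (MISE) is of order $n^{-4/(4+p)}$ [20]. In the additive model
$$r(x)=\sum_{j=1}^p g_j(x^{(j)})\tag{1.2}$$
it is of order $n^{-4/5}$ [21], but few functions have this form.

Several methods aim to keep the benefit of (1.2) without assuming it. Studer, Seifert and Gasser [22] shrink a local linear fit towards additivity. Park and Seifert [17] observe that smooth functions are nearly additive in small windows, and fit (1.2) in each window. Lin, Song and Liu [15] join the two ideas so that the data can reveal local as well as global additivity.

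These methods look for additivity along the given coordinate axes. As an example of what they miss, take
$$r(x)=g(|x-x_0|),\tag{1.3}$$
with $x_0$ outside the design region. Its mixed derivatives are in general as large and as rough as its pure ones. They vanish, however, in axes that turn with $x$ and include the radial direction.

Once the axes may turn, local additivity is no longer a special property, since every Hessian can be written as
$$\nabla^2r(x)=A(x)\,\mathrm{diag}\{\lambda_1(x),\ldots,\lambda_p(x)\}\,A(x)^\top\tag{1.4}$$
with $A(x)$ orthogonal. The full model leaves $A$ unrestricted, and the additive model sets it equal to the identity. We ask what happens in between, when $A$ is unknown but has Hölder smoothness $\gamma>0$ and the $\lambda_j$ are merely bounded.

Let $p\ge2$ be fixed, and let this structure hold on a neighbourhood of the design region. With a bounded design density and sub-Gaussian errors, we prove the following.

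1. The minimax MISE is of order $n^{-4/5}+n^{-(2\gamma+4)/(2\gamma+4+p)}$, up to a logarithm in the second term when $p=2$. The dimension therefore enters the exponent only through the roughness of the eigenvectors. The lower bound holds already for uniform design and Gaussian errors.
2. One estimator, based on an exhaustive search, attains this bound for all $\gamma$ and keeps the optimal rate in the full model. The axes may be oblique, and the mixed derivatives need only be smooth rather than zero.
3. For given $\gamma$, a local estimator can be computed in polynomial time. It attains the minimax rate for $\gamma<p-2$. For $\gamma>p-2$ it attains the full-model rate of dimension $1+(p-1)/(\gamma+1)$.

The difficulty is that (1.4) is a system of differential equations with unknown coefficients. It supplies no formula for $r$ in terms of univariate functions, and the frame need not come from any coordinate system. We avoid such a formula by counting the nearly additive functions at each frequency.

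Section 2 reviews related work, defines the model and states the theorems. Section 3 completes the definition of the estimators. Section 4 states the approximation and risk bounds on which the theorems rest. All proofs are in the Appendix.

## 2. Additive estimation along a moving frame

### 2.1. Brief reviews

Goldenshluger and Lepski [7] adapt to additivity along unknown directions that do not depend on $x$. Curved structures have been treated through composite functions by Juditsky, Lepski and Tsybakov [11], Baraud and Birgé [2] and Schmidt-Hieber [19]. Among statistical results these are the closest to ours. In particular, [2, 19] give our upper bound, up to logarithms, for the submodel in Example 1 below. Their arguments start from a representation of $r$ as a composition, which is not available here. Index models with varying directions are studied in [13, 18, 25]. There $r$ varies mainly along a few directions at each point, whereas we allow it to be rough along all $p$ axes.

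On the side of differential constraints, Juditsky and Nemirovski [12] recover signals that are locally reproduced by an unknown shift-invariant filter. Doumèche [5] gives minimax rates when an approximate differential equation is specified, including hyperbolic equations with constant coefficients. For a prescribed smooth frame, Jenssen and Kogan [10] count the free functions and constants in a general function with diagonal Hessian, in dimension three and for a class of integrable frames. An energy that measures the alignment of a Hessian with a given frame is used by Palmer, Stein and Solomon [16].

### 2.2. The model

Put $\mathcal X=[-1,1]^p$, $\Omega'=[-3/2,3/2]^p$ and $\Omega=[-2,2]^p$. For $t>0$ let $k=\lceil t\rceil-1$. The norm $\|g\|_{C^t}$ is the maximum of the sup norms of the derivatives of order at most $k$ and the $(t-k)$-Hölder constants of those of order $k$. Thus $C^2$ consists of the functions with Lipschitz gradient. For arrays we take the maximum over entries.

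Let $A=(a_1,\ldots,a_p)$ be a matrix field and $b=(b_{ij})_{i<j}$ a family of vector fields. The pair $\theta=(A,b)$ defines the system of mixed derivatives $P=P_\theta=(P_{ij})_{i<j}$, where
$$P_{ij}w=a_i^\top(\nabla^2w)\,a_j+b_{ij}^\top\nabla w .$$

**Definition.** Let $\gamma>0$, $2\le s\le\gamma+2$ and $L\ge2$. The class $\mathscr F(s,\gamma,L)$ consists of the functions with $\|r\|_{C^s(\Omega)}\le L$ for which there are $\theta$ and $c=(c_{ij})_{i<j}$ such that
$$P_\theta r=c\ \text{ a.e. on }\Omega,\qquad \|\theta\|_{C^\gamma(\Omega)},\ \|c\|_{C^\gamma(\Omega)},\ \sup_{x\in\Omega}\|A(x)^{-1}\|_{\rm op}\le L.\tag{2.1}$$
The subclass $\mathscr F_0(s,\gamma,L)$ is obtained by requiring that $A(x)$ be orthogonal and that $b$ and $c$ vanish.

The subclass $\mathscr F_0$ is the model (1.4). We prove upper bounds on $\mathscr F$ and lower bounds on $\mathscr F_0$. The following functions belong to these classes for suitable $L$.

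**Example 1.** Let $r=g_0+\sum_jg_j\circ y_j$. Here $g_1,\ldots,g_p\in C^s$ are univariate, $g_0\in C^{\gamma+2}(\Omega)$, and $y\in C^{\gamma+2}(\Omega)$ has an invertible Jacobian matrix. Then (2.1) holds with
$$A=(Dy)^{-1},\qquad b_{ij}=-\sum_k(a_i^\top\nabla^2y_k\,a_j)a_k,\qquad c=P_\theta g_0.$$
This covers additivity in unknown linear or curvilinear coordinates, with an arbitrary smooth interaction added.

**Example 2.** The functions (1.2) and (1.3), with univariate components in $C^s$, belong to $\mathscr F_0$ for arbitrarily large $\gamma$.

**Example 3.** For $p=2$, every $C^s$ solution of $\partial_1^2r=v(x)^2\partial_2^2r$ with an unknown positive $v\in C^\gamma$ satisfies (2.1). Take $a_1=(1,v)^\top$ and $a_2=(1,-v)^\top$.

### 2.3. The estimator for a given frame

For a linear space $V$ with vector of basis functions $\mathbf v$, and a sample of size $m$, let $\hat r_V(x)$ be the truncation to $[-L,L]$ of
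$$\mathbf v(x)^\top\Big\{\sum_{i=1}^m\mathbf v(X_i)\mathbf v(X_i)^\top+\mathbf v(x)\mathbf v(x)^\top\Big\}^{+}\sum_{i=1}^m\mathbf v(X_i)Y_i,\tag{2.2}$$
where $+$ denotes the Moore–Penrose inverse. This modification of least squares is due to Vovk [23] and Azoury and Warmuth [1]. It remains to associate a space $V$ with a frame.

We regard $\Omega$ as a subset of the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^p$ and write $\|\cdot\|$ for the $L_2(\mathbb T)$ norm. Let $\mathcal T_K$ be the real trigonometric polynomials with frequencies $|\xi|\le K$, and let $H_M$ be those with frequencies $M/4\le|\xi|\le4M$. Fix a smooth radial function $\phi$ with values in $[0,1]$, equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$. Let $S_K$ be the Fourier multiplier with symbol $\phi(\xi/K)$.

Take $K\ge1$, an integer $J\ge1$, and $\theta$ with entries in $\mathcal T_K$. For $M\ge32JK$ and $\tau>0$ we construct a subspace of $H_M$.

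The quadratic form $\|Pw\|^2$ on $H_M$ measures nonadditivity along the frame. Let $Z$ be the span of its eigenvectors with eigenvalue at most $(M\tau)^2$. For $g=(g_{ij})$, let $Gg=\sum_{i<j}G_{ij}g_{ij}$ be the minimizer of $\|Pw-g\|$ over the orthogonal complement $Z^\perp$ of $Z$ in $H_M$. Since $PZ$ is orthogonal to $PZ^\perp$,
$$\|Gg\|\le(M\tau)^{-1}\|g\|,\qquad w-GPw\in Z\quad(w\in H_M).\tag{2.3}$$

Next let
$$\mathcal A_k=\{\xi:\ 1/2-k/(8J)\le|\xi|\le2+k/(8J)\}$$
and $\psi_0(\xi)=\phi(\xi/2)-\phi(\xi)$. For $1\le l\le J$, fix a smooth radial $\psi_l$ with values in $[0,1]$ that is supported in $\mathcal A_{2l}$ and equals $1$ on $\mathcal A_{2l-1}$. The Fourier multiplier $\Psi_l$ with symbol $\psi_l(\xi/M)$ maps into $H_M$, and $\Psi_0=S_{2M}-S_M$.

Let $\mathcal O$ consist of the constant $1$ and the coefficients of $P$, and write $[P_{ij},\Psi_l]=P_{ij}\Psi_l-\Psi_lP_{ij}$. Starting from $W_J=\{0\}$, define
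$$W_l=Z+\sum_{i<j}G_{ij}\Big\{[P_{ij},\Psi_l]W_{l+1}+\sum_{\omega\in\mathcal O,\,|\alpha|\le2}\Psi_l(\omega\,\partial^\alpha W_{l+1})\Big\},\tag{2.4}$$
and put $W(\theta,M,\tau)=W_0$. These are subspaces of $H_M$, and their dimension is at most $C(p,J)\dim Z$.

Finally, for $N\ge1$ let $\mathcal D$ be the set of numbers $M=32JK2^k\le N$, $k=0,1,\ldots$. Given thresholds $(\tau_M)_{M\in\mathcal D}$, set
$$V(\theta)=\mathcal T_{32JK}+\sum_{M\in\mathcal D}W(\theta,M,\tau_M).\tag{2.5}$$
Section 3 chooses $\theta$ from the data in two ways, which yield a global estimator $\hat r$ and a local estimator $\hat r_{\rm loc}$.

### 2.4. Asymptotic properties

We use two conditions.

(C1) $X$ takes values in $\mathcal X$ and has a density $f\le\bar f$.

(C2) $E(e^{t\varepsilon}|X)\le e^{\sigma^2t^2/2}$ for all real $t$.

Write $\|g\|_Q^2=\int_Qg^2f$ and $\mathrm{MISE}(\tilde r,r)=E\|\tilde r-r\|_{\mathcal X}^2$. In the theorems, $C$ and $n_0$ depend only on $p,s,\gamma,L,\bar f,\sigma$.

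**Theorem 1.** *Let $p\ge2$, $\gamma>0$, $2\le s\le\gamma+2$, $L\ge2$ and $n\ge n_0$. Put $\ell_n=1$ if $p\ge3$ and $\ell_n=\log n$ if $p=2$. Under* (C1) *and* (C2)*, the estimator $\hat r$, which uses $L$ but not $s,\gamma,f$ or $\sigma$, has the following properties.*

*(1) For every $r\in\mathscr F(s,\gamma,L)$,*
$$\mathrm{MISE}(\hat r,r)\le C\big\{n^{-2s/(2s+1)}+\ell_n\,n^{-(2\gamma+4)/(2\gamma+4+p)}\big\}.$$

*(2) For every $r$ with $\|r\|_{C^s(\Omega)}\le L$, $\ \mathrm{MISE}(\hat r,r)\le Cn^{-2s/(2s+p)}$.*

*Suppose next that $X$ is uniform on $\mathcal X$ and that $\varepsilon\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $X$.*

*(3) Every estimator $\tilde r$ satisfies*
$$\sup_{r\in\mathscr F_0(s,\gamma,L)}\mathrm{MISE}(\tilde r,r)\ge C^{-1}\big\{n^{-2s/(2s+1)}+n^{-(2\gamma+4)/(2\gamma+4+p)}\big\}.$$

*(4) If $\tilde r$ is linear in $Y_1,\ldots,Y_n$, this supremum is at least $C^{-1}n^{-2s/(2s+p)}$.*

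**Theorem 2.** *Let $p\ge2$, $\gamma>0$, $L\ge2$ and*
$$d=\max\Big\{\frac{2p}{\gamma+2},\ \frac{p+\gamma}{\gamma+1}\Big\}.$$
*Put $\ell'_n=\log n$ if $\gamma=p-2$ and $\ell_n'=1$ otherwise. For fixed $p,\gamma,L$, the estimator $\hat r_{\rm loc}$ is computable in time polynomial in $n$, in the exact arithmetic model of Section 3.2. Under* (C1) *and* (C2)*, for $n\ge n_0$,*
$$\sup_{r\in\mathscr F(2,\gamma,L)}\mathrm{MISE}(\hat r_{\rm loc},r)\le C\ell_n'\,n^{-4/(4+d)}.$$
*If $\gamma<p-2$, this is the minimax rate $n^{-(2\gamma+4)/(2\gamma+4+p)}$.*

For $s=2$ the theorems have the following consequences.

(a) For $p\ge3$, the minimax rate is that of a full model of dimension $\max\{1,2p/(\gamma+2)\}$. This decreases from $p$ at $\gamma=0$ to $1$ at $\gamma=2p-2$. For $p=10$, the full-model rate $n^{-2/7}$ becomes $n^{-4/9}$ at $\gamma=2$, $n^{-9/14}$ at $\gamma=7$ and $n^{-4/5}$ at $\gamma=18$. The rates at $\gamma=2$ and $\gamma=7$ are attained in polynomial time.

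(b) By Theorem 1(4), no linear smoother benefits uniformly from the structure. This applies to the estimators of [15, 17, 22] when their tuning parameters do not depend on the responses.

(c) The proof of Theorem 2 uses (2.1) in one small window at a time. The bound therefore remains valid if the frames in different windows are unrelated.

(d) Two questions are not settled here. One is whether the logarithm is needed when $p=2$ and $\gamma\le2$. The other is whether the exact minimax rate can be attained in polynomial time when $\gamma\ge p-2$.

## 3. Algorithm aspects

Split the observations into three parts of size $m=\lfloor n/3\rfloor$. To *select* a function on a set $Q$ with one of these parts means to minimize $\sum_i1_Q(X_i)\{Y_i-g(X_i)\}^2$ over the candidates $g$, where the sum runs over that part.

### 3.1. Global selection of the frame and the tuning parameters

An index is a quadruple $(J,K,N,\delta)$ with $J,K,N,1/\delta\in\{1,\ldots,n\}$. For each index set
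$$\Lambda=\max(1,K\delta),\qquad \tau_M=\max\big\{K(K/M)^\nu,\ \Lambda(N/M)^{1/\sqrt J}\big\},\tag{3.1}$$
where $\nu=3/4$ if $p\ge3$ and $\nu=1$ if $p=2$.

Let $\Theta(J,K,\delta)$ be a maximal $\delta$-separated set, in the sup norm, among all $\theta$ with entries in $\mathcal T_K$ and $\|\theta\|_{C^J(\mathbb T)}\le K^J\delta$. The unit ball of $C^J(\mathbb T)$ has $\epsilon$-entropy at most $C(p,J)\epsilon^{-p/J}$ in this norm [14]. Hence
$$\log|\Theta(J,K,\delta)|\le C(p,J)K^p.\tag{3.2}$$

The first part of the sample is used to compute all the fits $\hat r_{V(\theta)}$, with the spaces restricted to $\mathcal X$. The second is used to select on $\mathcal X$ one $\theta\in\Theta(J,K,\delta)$ for each index. The third is used to select the index. The result is $\hat r$.

### 3.2. Computation steps for the local estimator

Fix a smooth map $\varpi:\mathbb T\to\Omega$ that is the identity on $\Omega'$.

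*Step 1.* Set
$$\eta^{-1}=\lceil n^{1/\{(1+\gamma)(4+d)\}}\rceil,\quad N=\eta^{-\gamma},\quad K=N^{1/(\gamma+2)},\quad J=\lceil2+2\gamma\rceil .$$
With $\nu=\frac12\{1/(1+\gamma)+1/(p-1)\}$, set
$$\tau_M=\begin{cases}K(K/M)^\nu,&\gamma\le p-2,\\ \min\{K,(N/M)^\nu\},&\gamma>p-2.\end{cases}\tag{3.3}$$

*Step 2.* List all $\theta_0=(A_0,b_0)$ whose entries are algebraic polynomials of degree less than $\gamma$ with coefficients in $N^{-1}\mathbb Z\cap[-L,L]$. For each of them put $\tilde\theta=S_K(\theta_0\circ\varpi)$ and construct $V(\tilde\theta)$.

*Step 3.* Partition $\mathcal X$ into $\eta^{-p}$ cubes $Q=x_Q+\eta\mathcal X$. For each $Q$ and $\theta_0$, use the first part of the sample to compute (2.2) in the space of functions
$$1_Q(x)\big\{\text{affine function of }x+v((x-x_Q)/\eta)\big\},\qquad v\in V(\tilde\theta).$$

*Step 4.* Use the second part to select $\theta_0$ separately on each $Q$. The sum of the selected fits is $\hat r_{\rm loc}$.

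There are polynomially many cubes and candidates, and all spaces in Step 2 consist of trigonometric polynomials of degree $O(N)$. The procedure therefore requires polynomially many arithmetic operations and eigendecompositions of symmetric matrices of polynomial size. This is what we mean by polynomial time. Values of elementary functions and of the fixed cutoffs are treated as available, as are the Fourier coefficients of the finitely many monomials in $\varpi$.

## 4. Theoretical framework

### 4.1. Counting nearly additive functions

Fix a constant $B$, and let $K,\Lambda\ge1$. We call $\theta$ *$(K,\Lambda)$-regular* if its entries lie in $\mathcal T_K$ and
$$\|\theta\|_\infty\le B,\qquad\sup_x\|A(x)^{-1}\|_{\rm op}\le B,\qquad\|\nabla A\|_\infty\le B\Lambda .$$
In Lemmas 1 and 2, $C$ depends only on $p,s,\gamma,J,B$.

**Lemma 1.** *If $\theta$ is $(K,\Lambda)$-regular and $\Lambda\le\tau\le M$, then $\dim Z\le CM\tau^{p-1}$.*

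For bounded $\tau$ this count is of order $M$, as in the additive model, although $H_M$ has dimension of order $M^p$.

### 4.2. Approximation with an inexact frame

Fix a smooth function $\chi$ that is supported in $\Omega'$ and equals $1$ on $\mathcal X$.

**Lemma 2.** *Let $\theta$ be $(K,\Lambda)$-regular, $\Lambda\le\tau\le K$, $M\ge32JK$, $\delta\ge0$ and $0\le\rho\le1/M$. Let $s\ge2$ and $\|u\|_{C^s(\Omega)}\le B$. Suppose that*
$$P_\theta u=Ru+g_0+g_1\quad\text{a.e. on }\Omega',\tag{4.1}$$
*where*

- *$R$ is a system of differential operators of order at most two whose coefficients have $C^\gamma(\mathbb T)$ norm at most $B\rho$;*
- *$g_0$ has entries in $\mathcal T_K$ and $\|g_0\|_\infty\le B$;*
- *$|g_1|\le B\delta$ a.e. on $\Omega'$.*

*Then, in $L_2(\mathbb T)$,*
$$\mathrm{dist}\big(\Psi_0(\chi u),\,W(\theta,M,\tau)\big)\le Ce_M,\qquad e_M=\frac{\delta+\rho\tau^{-\gamma}}{M\tau}+\Big(\frac\Lambda\tau\Big)^JM^{-s}.$$

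An error in the frame can be placed in $g_1$, where only its size counts, or in $R$, where its smoothness also counts. We do the former in Theorem 1 and the latter in Theorem 2. The space $W$ does not depend on $R$, and this is why the short list of frames in Section 3.2 suffices.

Suppose that Lemma 2 applies to every $M\in\mathcal D$ with $\tau=\tau_M$. We have
$$\chi u=S_{32JK}(\chi u)+\sum_{M\in\mathcal D}(S_{2M}-S_M)(\chi u)+\{\chi u-S_{M_1}(\chi u)\}$$
for some $M_1>N$. The last term has norm at most $CN^{-s}$ by (A.1) below, and each frequency occurs in at most five of the spaces $H_M$. Hence
$$\mathrm{dist}^2(\chi u,V(\theta))\le C\Big(N^{-2s}+\sum_{M\in\mathcal D}e_M^2\Big),\qquad \dim V(\theta)\le C\Big(K^p+\sum_{M\in\mathcal D}M\tau_M^{p-1}\Big).\tag{4.2}$$

### 4.3. Fitting and selection

The next two bounds are of a known type; see [6] for the first and [8, 24] for the second. We include their short proofs. Assume (C2) and $|r|\le L$.

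**Lemma 3.** *If $V$ is a space of bounded functions that vanish outside $Q$, then*
$$E\|\hat r_V-r\|_Q^2\le2\inf_{v\in V}\|v-r\|_Q^2+(4\sigma^2+2L^2)\frac{\dim V}{m+1}.$$

**Lemma 4.** *Let $\hat g$ be selected on $Q$, with $m$ observations, from fixed functions $g_1,\ldots,g_T$ bounded by $L$. Then*
$$E\|\hat g-r\|_Q^2\le4\min_k\|g_k-r\|_Q^2+4(4\sigma^2+2L^2)\frac{\log T}{m}.$$

## Appendix. Proofs

We use the standard Jackson and Bernstein estimates: for $K\ge1$ and $g\in C^t(\mathbb T)$,
$$\|g-S_Kg\|_\infty\le CK^{-t}\|g\|_{C^t},\qquad\|\partial^\alpha S_Kg\|_\infty\le C(1+K^{|\alpha|-t})\|g\|_{C^t},\tag{A.1}$$
with $C=C(p,t,\alpha)$. Also $\|\nabla g\|_\infty\le CK\|g\|_\infty$ for $g\in\mathcal T_K$.

**Proof of Lemma 1.** Put $D_i=a_i^\top\nabla$. For $w\in Z$ let $v=(v_1,\ldots,v_p)^\top=A^\top\nabla w$, so that $v_j=D_jw$. Since $w\in H_M$, we have $\|v\|\ge C^{-1}M\|w\|$. In particular $w\mapsto v$ is injective.

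We have $D_iv_j=a_i^\top(\nabla^2w)a_j+(D_ia_j)^\top\nabla w$, together with $\|Pw\|\le M\tau\|w\|$ and $1\le\Lambda\le\tau\le M$. Therefore
$$\|D_iv_j\|\le C\tau\|v\|\quad(i\ne j),\qquad\|D_jv_j\|\le CM\|v\|.\tag{A.2}$$

We now construct an averaging operator that nearly fixes $v$. Let $\Phi^i_t$ be the flow of $a_i$, and let $\lambda\in(0,1]$ be a small constant. For $t$ in the box
$$\mathcal B_j=\{t:\ 0\le t_j\le\lambda/M,\ \ 0\le t_i\le\lambda/\tau\ (i\ne j)\}$$
put $\Phi_t=\Phi^1_{t_1}\circ\cdots\circ\Phi^p_{t_p}$, and define
$$T_jg(x)=|\mathcal B_j|^{-1}\int_{\mathcal B_j}g(\Phi_t(x))\,dt .$$

Since $\Lambda t_i\le\lambda$, Gronwall's inequality shows that the differential of each flow is within $C\lambda$ of the identity. Composition with these flows is thus uniformly bounded on $L_2$. Integrating along each flow and telescoping gives
$$\|g\circ\Phi_t-g\|\le C\sum_it_i\|D_ig\|.$$
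By (A.2), $\|T_jv_j-v_j\|\le C\lambda\|v\|$. For small $\lambda$, the operator $T=T_1\oplus\cdots\oplus T_p$ therefore satisfies $\|Tv\|\ge\|v\|/2$ on a space of dimension $\dim Z$. Summing over an orthonormal basis of this space, we obtain
$$\dim Z\le4\sum_j\|T_j\|_{HS}^2,$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

All points visited by the flows lie within $C\lambda/\tau$ of $x$. The chain rule then gives $|\partial_{t_i}\Phi_t(x)-a_i(x)|\le C\lambda$. For small $\lambda$, the map $t\mapsto\Phi_t(x)$ is consequently injective on the convex set $\mathcal B_j$, and its Jacobian determinant is bounded away from zero. Hence $T_j$ has a kernel $k_j$ with
$$0\le k_j\le C/|\mathcal B_j|,\qquad\int k_j(x,y)\,dy=1.$$
It follows that $\|T_j\|_{HS}^2=\iint k_j^2\le C\lambda^{-p}M\tau^{p-1}$. □

**Proof of Lemma 2.** We use the equation $J$ times in succession. Repeated use of an equation is familiar from the theory of conormal regularity [9], and frequency truncation of rough coefficients comes from the paradifferential calculus [3]. No result from those theories is needed.

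*Part 1: frequency supports.* Each $\omega\in\mathcal O$ lies in $\mathcal T_{2K}$, and $2K\le M/(8J)$. Thus
$$\Psi_l(\omega g)=\Psi_l(\omega\,\Psi_{l+1}g),\qquad l<J.\tag{A.3}$$
If $\zeta\in\mathcal T_{4JK}$, then $\zeta S_{M/16}g\in\mathcal T_{3M/16}$, and every $\Psi_l$ annihilates this space. By (A.1), for each fixed $t>0$,
$$\|\Psi_l(\zeta g)\|\le C\|\zeta\|_\infty M^{-t}\|g\|_{C^t}.\tag{A.4}$$

*Part 2: weighted products.* Put $q=\Lambda/\tau$ and $\mu=M\rho\tau^{-1-\gamma}$, so that $1/\tau\le q\le1$ and $\mu\le1$. We use three kinds of factors:

(i) $\tau^{-|\alpha|}\partial^\alpha\chi$, of weight $|\alpha|$;

(ii) the constant $q$, of weight $1$;

(iii) $M\tau^{-1-|\alpha|}\partial^\alpha S_\tau\kappa$, where $\kappa$ is a coefficient of $R$, of weight $1+|\alpha|$.

For $0\le l\le J$, let $\mathcal M_l$ be the set of products that contain exactly one factor of kind (i) and have total weight in $[l,3l]$. Then $\chi\in\mathcal M_0$. Applying $\tau^{-1}\partial_k$ to such a product gives a sum of boundedly many products whose weight is larger by one.

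By (A.1) and $M\rho\le1$, a factor of kind (iii) is bounded by $C(q^{1+|\alpha|}+\mu)$. It also lies in $\mathcal T_K$. Hence every $\varphi\in\mathcal M_l$ has the form
$$\varphi=\zeta\,\partial^\alpha\chi,\qquad|\alpha|\le3J,\quad\zeta\in\mathcal T_{3JK},\quad\|\zeta\|_\infty\le C(q^l+\mu).\tag{A.5}$$

*Part 3: the equation for $\varphi u$.* Let $l<J$ and $\varphi\in\mathcal M_l$. We claim that
$$(M\tau)^{-1}P_{ij}(\varphi u)=\sum\lambda\,\omega\,M^{-|\alpha|}\partial^\alpha(\tilde\varphi u)+h,\qquad\|\Psi_lh\|\le Ce_M.\tag{A.6}$$
The sum has boundedly many terms, with scalars $|\lambda|\le C$, $\omega\in\mathcal O$, $|\alpha|\le2$ and $\tilde\varphi\in\mathcal M_{l+1}$.

To prove this we use the identity
$$\varphi\,\partial^\alpha u=\sum_{\beta\le\alpha}(-1)^{|\beta|}\binom\alpha\beta\partial^{\alpha-\beta}(u\,\partial^\beta\varphi).\tag{A.7}$$
It expresses $(M\tau)^{-1}\{P_{ij}(\varphi u)-\varphi P_{ij}u\}$ as a bounded linear combination of the terms
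$$M^{|\alpha-\beta|-1}\tau^{|\beta|-1}\cdot\omega\,M^{-|\alpha-\beta|}\partial^{\alpha-\beta}\big(u\,\tau^{-|\beta|}\partial^\beta\varphi\big),\qquad1\le|\beta|\le|\alpha|\le2 .$$
The leading scalar is at most $1$ because $\tau\le M$, and the weight has increased by one or two. These terms have the required form.

Next write $R_{ij}=\sum_\alpha\kappa_\alpha\partial^\alpha$. By (4.1),
$$(M\tau)^{-1}\varphi P_{ij}u=\sum_\alpha M^{-2}\varphi_\alpha\,\partial^\alpha u+h,\qquad\varphi_\alpha=\varphi\cdot M\tau^{-1}S_\tau\kappa_\alpha,$$
where
$$h=(M\tau)^{-1}\varphi\Big\{\sum_\alpha(\kappa_\alpha-S_\tau\kappa_\alpha)\partial^\alpha u+g_{1,ij}+g_{0,ij}\Big\}.$$
Apply (A.7) with $\varphi_\alpha$ in place of $\varphi$. The leading scalars are now $M^{|\alpha-\beta|-2}\tau^{|\beta|}\le1$. The weight exceeds that of $\varphi$ by $1+|\beta|\le3$, so these terms also have the required form.

By (A.1), the first two contributions to $h$ are bounded by $C(\rho\tau^{-\gamma}+\delta)/(M\tau)$. For the third, write $\varphi g_{0,ij}=(\zeta g_{0,ij})\partial^\alpha\chi$ as in (A.5). Then (A.4) with $t=J+s$ gives
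$$\|\Psi_l(\varphi g_{0,ij})\|\le CM^{-J-s}\le Cq^JM^{-s}.$$
This proves (A.6).

*Part 4: downward induction.* We show for $l=J,\ldots,0$ that
$$\mathrm{dist}(\Psi_l(\varphi u),W_l)\le Ce_M\quad\text{for all }\varphi\in\mathcal M_l.\tag{A.8}$$
For $l=J$, (A.4) and (A.5) give $\|\Psi_J(\varphi u)\|\le C(q^J+\mu)M^{-s}$. This is at most $Ce_M$ because $s\ge2$.

Assume (A.8) for $l+1$. Let $\varphi\in\mathcal M_l$ and $w=\Psi_l(\varphi u)$. By (A.3) and (A.6),
$$\begin{aligned}(M\tau)^{-1}P_{ij}w={}&\sum\lambda\,\Psi_l\big\{\omega M^{-|\alpha|}\partial^\alpha\Psi_{l+1}(\tilde\varphi u)\big\}\\&+(M\Lambda)^{-1}[P_{ij},\Psi_l]\,\Psi_{l+1}(q\varphi u)+\Psi_lh,\end{aligned}\tag{A.9}$$
and $q\varphi\in\mathcal M_{l+1}$.

The operators $\Psi_l\,\omega M^{-|\alpha|}\partial^\alpha$ have norm at most $C$ on $H_M$. The same is true of $(M\Lambda)^{-1}[P_{ij},\Psi_l]$. Indeed, $\Psi_l$ is convolution with $M^pk(M\cdot)$ for a Schwartz function $k$, so
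$$\|\omega\Psi_lg-\Psi_l(\omega g)\|\le CM^{-1}\|\nabla\omega\|_\infty\|g\|.$$
The second-order coefficients of $P$ have gradient at most $C\Lambda$, so they contribute at most $CM\Lambda$ to the norm of the commutator. The first-order terms contribute at most $CM$.

In (A.9), replace each $\Psi_{l+1}(\tilde\varphi u)$, and also $\Psi_{l+1}(q\varphi u)$, by its nearest point in $W_{l+1}$, and drop $\Psi_lh$. The right side changes by at most $Ce_M$ in norm. It now belongs to the space in braces in (2.4). Since $w=(w-GPw)+GPw$, (2.3) yields (A.8) for $l$. The case $l=0$ is the lemma. □

**Proof of Lemma 3.** Add one independent observation. Let $\mathbf H$ be the least squares hat matrix of $V$ at the $m+1$ design points, and let $\mathbf r=(r(X_i)1_Q(X_i))_i$. The expression (2.2), computed without observation $i$ and evaluated at $X_i$, equals $(\mathbf{HY})_i-\mathbf H_{ii}Y_i$. Truncation does not increase the error. By exchangeability,
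$$(m+1)E\|\hat r_V-r\|_Q^2\le2E|\mathbf{HY}-\mathbf r|^2+2E\sum_i\mathbf H_{ii}^2Y_i^2 .$$
The columns of $\mathbf H$ with $X_i\notin Q$ vanish. Given the design, $|\mathbf{HY}-\mathbf r|^2$ therefore has mean at most $|\mathbf{Hr}-\mathbf r|^2+\sigma^2\dim V$. For each $v\in V$ we have $E|\mathbf{Hr}-\mathbf r|^2\le(m+1)\|v-r\|_Q^2$. Finally, $\sum_i\mathbf H_{ii}^2\le\dim V$ and $E(Y^2|X)\le L^2+\sigma^2$. □

**Proof of Lemma 4.** Put $d_k=(g_k-r)1_Q$, $\lambda=(4\sigma^2+2L^2)^{-1}$ and
$$U_k=\sum_i\{d_k(X_i)^2-2\varepsilon_id_k(X_i)\}.$$
The selected index minimizes $U_k$, and $EU_k=m\|d_k\|_Q^2$. By (C2), and since $\lambda d_k^2/2\le1$,
$$Ee^{-\lambda\{d_k(X)^2-2\varepsilon d_k(X)\}}\le Ee^{-\lambda d_k(X)^2/2}\le1-\lambda\|d_k\|_Q^2/4 .$$
Hence $E\exp\{\lambda(m\|d_k\|_Q^2/4-U_k)\}\le1$. Jensen's inequality gives
$$E\max_k(m\|d_k\|_Q^2/4-U_k)\le\lambda^{-1}\log T.$$
Evaluating at the selected index proves the lemma. □

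**Proof of Theorem 1.**

*Part 1.* Let $r$ satisfy (2.1) with $\theta$ and $c$. Choose
$$J=\lceil\max(\gamma+3,p)\rceil^2,\quad K=\lceil n^{1/(2\gamma+4+p)}\rceil,\quad N=\big\lceil\min\{n^{1/(2s+1)},K^{(\gamma+2)/s}\}\big\rceil .$$
By (A.1), $\|S_K(\theta\circ\varpi)\|_{C^J}\le C_1K^{J-\gamma}$ for a constant $C_1\ge1$. Put $\delta=1/\lfloor K^\gamma/C_1\rfloor$. For large $n$ this defines an index, and $\delta\asymp K^{-\gamma}$.

Some $\tilde\theta\in\Theta(J,K,\delta)$ lies within $\delta$ of $S_K(\theta\circ\varpi)$, and hence within $C\delta$ of $\theta\circ\varpi$. Bernstein's inequality and (A.1) give
$$\|\nabla\tilde A\|_\infty\le C(K\delta+1+K^{1-\gamma})\le C\Lambda.$$
Thus $\tilde\theta$ is $(K,\Lambda)$-regular for large $n$. Since $r$ has bounded first and second derivatives, (4.1) holds for $\tilde\theta$ with $u=r$, $R=0$, $\rho=0$ and $g_0=S_K(c\circ\varpi)$.

We have $N\le2K^{1+\gamma/2}$ and $\Lambda\le CK^{(1-\gamma)_+}$. For $M\in\mathcal D$ and large $n$, therefore,
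$$\Lambda(N/M)^{1/\sqrt J}\le CK^{(1-\gamma)_++\gamma/(2\sqrt J)}\le K.$$
So $\Lambda\le\tau_M\le K$, and Lemma 2 applies. From (3.1) and $\sqrt J\ge s+1$,
$$e_M\le CK^{-\gamma-2}(K/M)^{1-\nu}+N^{-s}M/N,$$
$$M\tau_M^{p-1}\le K^p(K/M)^{\nu(p-1)-1}+N\Lambda^{p-1}(M/N)^{1-(p-1)/\sqrt J}.$$

The powers of $M/N$ are positive. The powers of $K/M$ are positive for $p\ge3$ and zero for $p=2$, and $|\mathcal D|\le C\log n$. If $\gamma\ge1$, then $N\Lambda^{p-1}\le CN$. If $\gamma<1$, then
$$N\Lambda^{p-1}\le CK^{p-\gamma(p-3/2)}\le CK^p.$$
Summing the geometric series in (4.2) gives
$$\mathrm{dist}^2(\chi r,V(\tilde\theta))\le C(N^{-2s}+\ell_nK^{-2\gamma-4}),\qquad\dim V(\tilde\theta)\le C(N+\ell_nK^p).$$

Apply Lemma 3, and then apply Lemma 4 twice, each time conditionally on the earlier parts of the sample. There are $n^4$ indices. Using (C1) and (3.2), we obtain
$$\mathrm{MISE}(\hat r,r)\le C\Big\{N^{-2s}+\ell_nK^{-2\gamma-4}+\frac{N+\ell_nK^p+\log n}{n}\Big\}.$$
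With our choice of $K$ and $N$ this is assertion (1).

*Part 2.* Take the index with $J=N=\delta=1$ and $K=\lceil n^{1/(2s+p)}\rceil$. Then $V(\theta)=\mathcal T_{32K}$ for every $\theta$, and this space approximates $\chi r$ within $CK^{-s}$. Lemmas 3 and 4 give assertion (2).

*Part 3.* We use the classical lower bound [20]; see also [8, Section 3.2]. For uniform design in $k$ variables and Gaussian errors, the minimax MISE over any ball of $C^t$ centred at zero is at least a constant times $n^{-2t/(2t+k)}$. The functions in its proof are supported in the design cube, so they may be extended by zero.

The class $\mathscr F_0$ contains $r(x)=g(x^{(1)})$ for all $g$ in a ball of $C^s$, with $A$ the identity. The other covariates carry no information about $g$, and averaging an estimator over them does not increase its risk. This gives the first term in (3).

For the second term let
$$r(x)=c_0\Big\{\frac12\sum_{j=1}^pj\,(x^{(j)})^2+g(x)\Big\},\qquad\|g\|_{C^{\gamma+2}(\Omega)}\le c_1 .$$
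The matrix $D=\mathrm{diag}(1,\ldots,p)$ has simple eigenvalues. Hence symmetric matrices $S$ near $D$ have an orthogonal eigenvector matrix $U(S)$ that is analytic in $S$, with $U(D)=I$. For small $c_1$, the frame $A=U(D+\nabla^2g)$ diagonalizes $\nabla^2r$ and satisfies $\|A-I\|_{C^\gamma}\le1$. Since $s\le\gamma+2$, a small $c_0$ ensures that $\|r\|_{C^s}\le L$. All these functions therefore lie in $\mathscr F_0$, and estimating them is equivalent to estimating $c_0g$. This gives the second term.

*Part 4.* The weakness of linear methods on ridge functions is well known (compare [4]), and we give a direct argument. Norms and inner products here refer to the uniform distribution on $\mathcal X$.

For an integer $M$, the functions $e_k=\sqrt2\cos(\pi k^\top x)$, $k\in\{1,\ldots,M\}^p$, are orthonormal. For small $c_0$, each $r_k=c_0M^{-s}e_k$ lies in $\mathscr F_0$, with a constant frame. Condition on the design, write $\tilde r=\sum_iY_iw_i$, and put
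$$v=\sum_i\|w_i\|_{\mathcal X}^2,\qquad t_k=\sum_ie_k(X_i)\langle w_i,e_k\rangle.$$
The conditional risk at $r_k$ is at least $\sigma^2v+c_0^2M^{-2s}(1-t_k)^2$.

The inequalities of Bessel and Cauchy–Schwarz give $\sum_kt_k\le(2M^pnv)^{1/2}$. Thus either $v\ge M^p/(8n)$ or the average of the $t_k$ is at most $1/2$. For every design, the conditional risk averaged over $k$ is then at least
$$\min\{\sigma^2M^p/(8n),\ c_0^2M^{-2s}/4\}.$$
Take $M=\lceil n^{1/(2s+p)}\rceil$. □

**Proof of Theorem 2.** The computational claim was checked in Section 3.2. Fix a cube $Q$, and note that $x_Q+\eta\Omega\subset\Omega$. The function
$$u(y)=\eta^{-2}\{r(x_Q+\eta y)-r(x_Q)-\eta\,y^\top\nabla r(x_Q)\}$$
satisfies $\|u\|_{C^2(\Omega)}\le C$ and $P_{\theta_Q}u=c_Q$, where
$$\theta_Q(y)=(A,\eta b)(x_Q+\eta y),\qquad c_{Q,ij}(y)=c_{ij}(x_Q+\eta y)-b_{ij}(x_Q+\eta y)^\top\nabla r(x_Q).$$

By Taylor's theorem, each entry of $\theta_Q$ and $c_Q$ is a polynomial of degree less than $\gamma$ with bounded coefficients, plus a remainder of $C^\gamma(\Omega)$ norm at most $C\eta^\gamma=C/N$. The coefficients for $\theta_Q$ lie in $[-L,L]$. Rounding them towards zero gives a candidate $\theta_0$ with $\|\theta_Q-\theta_0\|_{C^\gamma(\Omega)}\le C/N$.

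The derivatives of $\theta_0\circ\varpi$ of any fixed order are bounded, and $N=K^{\gamma+2}$. Applying (A.1) to these derivatives, we find that $\tilde\theta=S_K(\theta_0\circ\varpi)$ satisfies
$$\|\tilde\theta-\theta_Q\circ\varpi\|_{C^\gamma(\mathbb T)}\le C/N,\qquad\|\nabla\tilde\theta\|_\infty\le C.$$
In particular $\tilde\theta$ is $(K,1)$-regular for large $n$. Treating the polynomial and the remainder separately, we also get
$$\|c_Q\circ\varpi-S_K(c_Q\circ\varpi)\|_\infty\le CK^{-\gamma}/N.$$
Since $C^\gamma$ is an algebra, (4.1) holds for $\tilde\theta$ with
$$R=P_{\tilde\theta}-P_{\theta_Q\circ\varpi},\qquad g_0=S_K(c_Q\circ\varpi),\qquad\rho=1/N,\qquad\delta=K^{-\gamma}/N .$$
Moreover $\rho\le1/M$ for every $M\in\mathcal D$.

Put $z_M=N/(M\tau_M^{1+\gamma})$. If $\gamma\le p-2$, then $1/(p-1)\le\nu\le1/(1+\gamma)$, and (3.3) gives
$$z_M=(K/M)^{1-\nu(1+\gamma)},\qquad M\tau_M^{p-1}=K^p(K/M)^{\nu(p-1)-1}.$$
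If $\gamma>p-2$, then $1/(1+\gamma)<\nu<1/(p-1)$, and
$$z_M=\max\{K/M,(M/N)^{\nu(1+\gamma)-1}\},\qquad M\tau_M^{p-1}\le N(M/N)^{1-\nu(p-1)}.$$
In both cases $\tau_M\le K$ and $z_M\le1$, and the latter implies $\tau_M\ge1$. Lemma 2 therefore applies with $s=2$ and $\Lambda=1$. Since $J\ge2+2\gamma$,
$$e_M\le N^{-2}(2z_M+z_M^2)\le3N^{-2}z_M .$$

All the powers of $K/M$ and $M/N$ above are positive, except that they vanish when $\gamma=p-2$. So (4.2) gives
$$\mathrm{dist}^2(\chi u,V(\tilde\theta))\le C\ell_n'N^{-4},\qquad\dim V(\tilde\theta)\le C\ell_n'(K^p+N).$$

In the original coordinates, the corresponding space of Step 3 contains a function $v$ with $\|v-r\|_Q^2\le C\ell'_n\eta^{p+4}N^{-4}$. The logarithm of the number of candidates is at most $C\log(2N)\le CN$. Apply Lemmas 3 and 4 on $Q$, and sum over the $\eta^{-p}$ cubes:
$$\mathrm{MISE}(\hat r_{\rm loc},r)\le C\ell_n'\Big\{\eta^4N^{-4}+\frac{\eta^{-p}(K^p+N)}n\Big\}.$$

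Let $h=\eta^{1+\gamma}\asymp n^{-1/(4+d)}$. Then
$$\eta^4N^{-4}=h^4,\qquad\eta^{-p}K^p=h^{-2p/(\gamma+2)},\qquad\eta^{-p}N=h^{-(p+\gamma)/(\gamma+1)}.$$
The risk is thus at most $C\ell_n'(h^4+h^{-d}/n)\le C\ell_n'n^{-4/(4+d)}$. Finally, $d=2p/(\gamma+2)$ exactly when $\gamma\le p-2$, and Theorem 1(3) gives the last assertion. □
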